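# SUPERPOSING SEMI-DISCRETE OPTIMAL TRANSPORT MAPS USING INDEPENDENT COPIES OF DEPENDENT GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Semi-Discrete Optimal Transport (SDOT) map matches noise to a finite data set. The theory of such matchings has two gaps. 1) Matchings built from different features cannot be used together, because noise points matched to the same datum are dependent. 2) The sharp inequalities describing a matching under perturbed noise concern either two cells or the quadratic cost. We address both with one theorem. Let $X_1,\dots,X_k$ be standard Gaussian vectors with an arbitrary joint law. If $\sum_j\rho_j^2\le1$, there are standard Gaussian vectors $Z_j$, each independent of $(X_1,\dots,X_k)$, such that the vectors $\rho_jX_j+\sqrt{1-\rho_j^2}\,Z_j$ are exactly independent. The threshold is sharp. It follows that every coupling of two Gaussian vectors is realized by a nonlinear time reversal of Brownian motion, that any $k$ SDOT maps can be superposed in a single map, and that a sharp transport inequality holds for every cost. The theorem contains Borell's noise stability theorem and the recent vector-valued Gaussian isoperimetric inequality, which our proof uses.

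## 1 INTRODUCTION

Optimal Transport (OT) finds the cheapest coupling of two distributions. When the source has a density and the target is finite, the solution cuts the source into one cell per target point (Peyré & Cuturi, 2019). Generative models use these cells to pair noise with data (An et al., 2020).

Anonymous (n.d.) measures the accuracy of the cells by the Maximum Relative Error (MRE) and trains a GAN on the resulting pairs, so that nearby noise points receive similar images. The pairing depends on a feature extractor, whose choice is left open there. One would like to use several extractors at once, giving each its own block of the noise vector. However, blocks matched to the same image are dependent, so their concatenation is no longer the noise that the generator receives at test time. How much must the blocks be perturbed to make them independent again?

Sharp results on perturbed Gaussian noise fall into two groups. The first treats two cells. Borell (1985) proved that half-spaces are the most stable sets, and Mossel & Neeman (2015) and Eldan (2015) gave proofs by interpolation. The direct extension to three flat cells of unequal masses is false (Heilman et al., 2016).

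The second group treats many cells defined by affine functions, which are the cells of the quadratic cost. Milman & Neeman (2022) proved the Gaussian multi-bubble theorem. Recent work obtains its spherical analogue from concavity in a Gram matrix (arXiv:2612.13811) and extends it under curvature bounds (arXiv:2612.38858). The closest result to ours says that, on Gaussian space, the map of Brenier (1991) has the least nuclear-norm variation among maps with the same law (arXiv:2612.50625). To our knowledge, neither group covers general costs with many cells or produces exact independence.

Our contributions are as follows:

1) Arbitrarily dependent Gaussian vectors have independent noisy copies whenever the squared correlations sum to at most 1 (Theorem 1).

2) For two vectors, a single construction serves all noise levels (Theorem 2).

3) For every cost, we bound how much a noisy view of any matching can raise the SDOT value (Theorem 3).

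4) Any $k$ SDOT maps can be superposed, with an error for each image bounded by their MRE (Theorem 4).

5) We compare any two matchings at a finite noise level (Theorem 5). This gives Borell's theorem and a version of it in convex order for vector-valued maps.

## 2 SEMI-DISCRETE OPTIMAL TRANSPORT

Let $\gamma_d$, or simply $\gamma$, denote the standard Gaussian measure on $\mathbb R^d$ and its density. Let $\nu$ be a probability vector on $\mathcal I=\{1,\dots,n\}$, which indexes target points $y_i$.

**Problem 1.** *Given a cost with $c(\cdot,y_i)\in L^1(\gamma)$ for all $i$, compute*

$$\mathrm{OT}_c(\nu)=\min_{W\sim\gamma,\ I\sim\nu}\mathbb E\,c(W,y_I)=\sup_{v\in\mathbb R^n}\Big\{\mathbb E\min_i\big(c(W,y_i)-v_i\big)+\langle v,\nu\rangle\Big\}.\tag{1}$$

A *matching* is a measurable map $T:\mathbb R^d\to\mathcal I$. An SDOT map is a matching of the form $T(x)=\arg\min_i(c(x,y_i)-v_i)$. With $p_i=\gamma(T=i)$, the MRE of $T$ is $\max_i|p_i-\nu_i|/\nu_i$. Since the cost is arbitrary, a uniform source on a cube is covered by applying the Gaussian distribution function to each coordinate.

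## 3 DECOUPLING GAUSSIAN NOISE

This section states the main theorem and two consequences. All proofs are in the appendix. Probability spaces are extended whenever necessary.

**Definition 1.** *Let $X\sim\gamma_d$ be a component of a random vector $\Theta$, and let $\rho\in[0,1]$. A vector $X'$ is a $\rho$-copy of $X$ given $\Theta$ if its conditional law given $\Theta$ is $N(\rho X,(1-\rho^2)I_d)$.*

### 3.1 Independent Noisy Copies

**Theorem 1.** *For all $d_1,\dots,d_k\ge1$ and $\rho_1,\dots,\rho_k\in[0,1]$, the following are equivalent:*

*1) $\sum_j\rho_j^2\le1$.*

*2) For every random vector $\Theta=(X_1,\dots,X_k)$ with marginals $X_j\sim\gamma_{d_j}$, there are mutually independent $X_1',\dots,X_k'$ such that each $X_j'$ is a $\rho_j$-copy of $X_j$ given $\Theta$.*

The vector $\Theta$ need not be Gaussian. For example, $X_2$ may be any measure-preserving function of $X_1$. The copies can be drawn from their joint conditional law given $\Theta$ with fresh randomness, so $\Theta$ may be enlarged by further variables, such as an image index.

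Condition 1) is the obstruction that covariances impose, and the theorem says that there is no other. This fails for other kinds of noise. Two noisy copies of a fair bit disagree with probability at most $(1-\rho_1)/2+(1-\rho_2)/2$, so their independence requires $\rho_1+\rho_2\le1$. The general question of which signals about a common state can be independent is studied by Gutmann et al. (1991) and He et al. (2021).

### 3.2 All Noise Levels at Once

**Theorem 2.** *Let $X\sim\gamma_d$ and $W\sim\gamma_e$ have any joint law. There are standard Brownian motions $B$ and $\tilde B$ on $[0,1]$ such that:*

*1) $B_1=X$ and $\tilde B_1=W$, and given $(X,W)$ each path is a Brownian bridge to its endpoint.*

*2) For every $t\in[0,1]$, the paths $(B_u)_{u\le1-t}$ and $(\tilde B_u)_{u\le t}$ are independent.*

If $W=X$, one can take the time reversal $\tilde B_u=B_1-B_{1-u}$. Theorem 2 shows that its independence property is compatible with every joint law of the endpoints.

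### 3.3 SDOT with an Arbitrary Cost

The function $\mathrm{OT}_c$ is convex, so replacing $\nu$ by a posterior distribution raises it on average. We bound this increase when the observation is a noisy copy of any Gaussian vector coupled to the data.

**Theorem 3.** *Let $\rho,s\ge0$ with $\rho^2+s^2=1$. Let $X\sim\gamma_d$ and $I\sim\nu$ have any joint law, let $X'$ be a $\rho$-copy of $X$ given $(X,I)$, and let $\nu^{X'}$ be the law of $I$ given $X'$. For any cost $c$ as in Problem 1, with source of any dimension, put $c_s(w,y)=\mathbb E\,c(sw+\rho Z,y)$, where $Z\sim\gamma$. Then*

$$\mathbb E\,\mathrm{OT}_c(\nu^{X'})\le \mathrm{OT}_{c_s}(\nu).\tag{2}$$

*Equality holds if $c(w,y)=\|w-y\|^2$ and $I=T(X)$ for the optimal SDOT map $T$.*

The quadratic case of (2) is the semigroup form of the known isoperimetric inequality (see Sec. A.2). The new content is that (2) holds for every cost.

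## 4 APPLICATIONS TO GANS

Suppose that $k$ feature extractors have produced matchings $T_j:\mathbb R^{d_j}\to\mathcal I$ for the same images. The next theorem merges them into one fixed matching of standard Gaussian noise.

**Theorem 4.** *Let $k\ge2$ and let all $\nu_i$ be positive. Suppose that every $T_j$ has MRE at most $\epsilon<1$, and that $\rho_j\ge0$ satisfy $\sum_j\rho_j^2\le1$. There is a matching $T:\mathbb R^{d_1+\dots+d_k}\to\mathcal I$ such that:*

*1) The MRE of $T$ is 0.*

*2) For all $i$ and $j$, the law of the $j$-th noise block given $T=i$ is within total variation distance $\epsilon$ of the law of a $\rho_j$-copy of $X\sim\gamma_{d_j}$ given $T_j(X)=i$.*

*Conversely, let every $T_j$ be the optimal quadratic-cost map to the same $n\ge2$ distinct points. Then 1) and 2) with $\epsilon=0$ force $\sum_j\rho_j^2\le1$.*

Choosing one extractor at random for each sample gives every block correlation $1/k$ with its matched noise. Theorem 4 gives $1/\sqrt k$, which is the best possible in general.

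We next consider the images assigned to two nearby noise points. Call $(X_1,X_2)$ *$r$-correlated* if $X_1\sim\gamma_d$ and $X_2$ is an $r$-copy of $X_1$.

**Theorem 5.** *Let $(X_1,X_2)$ be $r$-correlated. For $j=1,2$, let $S_j:\mathbb R^d\to\mathbb R^q$ and $T_j:\mathbb R^e\to\mathbb R^q$ be measurable maps with the same law under Gaussian input. Let $\pi_j^w$ be the law of $T_j(\sqrt{1-r}\,w+\sqrt r\,Z)$, where $Z\sim\gamma_e$. One can adjoin $(V_1,V_2)\sim\gamma_e\otimes\gamma_e$ so that, given $(V_1,V_2)$, each $S_j(X_j)$ has law $\pi_j^{V_j}$. In particular, for every continuous $\ell\ge0$,*

$$\mathbb E\,\ell\big(S_1(X_1),S_2(X_2)\big)\ge\mathbb E\,\mathcal T_\ell\big(\pi_1^{V_1},\pi_2^{V_2}\big),\tag{3}$$

*where $\mathcal T_\ell$ is the optimal transport cost for $\ell$.*

The right side of (3) does not involve $S_1$ or $S_2$. One SDOT map therefore gives a lower bound on the oscillation of every matching with the same masses, at every noise level and for every image distance.

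## 5 EXAMPLES

We give two cases in which Theorem 5 is exact.

### 5.1 1D Targets

Let $S_j$ be the indicator of a set $A_j$, and let $T_j$ be the indicator of a half-line $(-\infty,t_j]$ of the same measure. Then

$$\mathbb P(X_1\in A_1,X_2\in A_2)\le\mathbb E\min_j\pi_j^{V_j}(\{1\})=\mathbb P\big(\sqrt{1-r}\,V_j+\sqrt r\,Z\le t_j\text{ for }j=1,2\big).$$

This is the theorem of Borell (1985).

### 5.2 High Dimensional Targets

**Corollary 1.** *Let $S_1,S_2:\mathbb R^d\to\mathbb R^q$ push $\gamma_d$ to $\gamma_q$, let $(X_1,X_2)$ be $r$-correlated, and let $Z\sim\gamma_q$. For every convex $h:\mathbb R^q\to[0,\infty)$,*

$$\mathbb E\,h\big(S_1(X_1)-S_2(X_2)\big)\ge\mathbb E\,h\big(\sqrt{2-2r}\,Z\big),\qquad \mathbb E\,h\big(S_1(X_1)+S_2(X_2)\big)\le\mathbb E\,h\big(\sqrt{2+2r}\,Z\big).$$

*Both are equalities when $S_1=S_2$ is linear.*

## 6 CONCLUSION

Gaussian noise can remove any dependence between Gaussian vectors as soon as it can remove the worst linear dependence. This gives a sharp rule for superposing SDOT maps and a transport inequality for all costs. It also places two-cell noise stability and many-cell isoperimetry under one coupling theorem.

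## REFERENCES

D. An, Y. Guo, M. Zhang, X. Qi, N. Lei, and X. Gu. AE-OT-GAN: Training GANs from data specific latent distribution. In *ECCV*, 2020.

Anonymous. Efficient semi-discrete optimal transport using the maximum relative error between distributions. Manuscript under double-blind review, n.d.

arXiv:2612.13811. *The critical case of the spherical and Euclidean multi-bubble inequalities.*

arXiv:2612.38858. *Lévy–Gromov isoperimetric inequalities for clusters.*

arXiv:2612.50625. *Synthetic geometry of measure-valued maps.*

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

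R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 201, 2015.

S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Ann. Probab.*, 19, 1991.

K. He, F. Sandomirskiy, and O. Tamuz. Private private information. arXiv:2112.14356, 2021.

S. Heilman, E. Mossel, and J. Neeman. Standard simplices and pluralities are not the most noise stable. *Israel J. Math.*, 213, 2016.

L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 113, 1965.

M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 189, 2012.

E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 195, 2022.

E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 17, 2015.

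G. Peyré and M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.*, 11, 2019.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

## A APPENDIX

### A.1 Proofs of Theorems

We first state the known inequality that we use, and then prove two lemmas. Write $\|\cdot\|_*$ for the nuclear norm.

**Proposition 1** (arXiv:2612.50625)**.** *Let $S:\mathbb R^d\to\mathbb R^q$ be smooth and bounded, with bounded first and second derivatives. For every joint law of $X\sim\gamma_d$ and $V\sim\gamma_q$,*

$$\mathbb E\langle V,S(X)\rangle\le\mathbb E\|\nabla S(X)\|_*.$$

By Gaussian integration by parts, the largest possible left side is the nuclear variation of the Brenier rearrangement of $S$. So this is the result quoted in Sec. 1. For completeness, Sec. A.2 proves it in the form above.

We use the following notation.

- $M(u)=\max_iu_i$ for $u\in\mathbb R^n$, and $\mathbf 1=(1,\dots,1)$.
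- $Q_\sigma f(w)=\mathbb Ef(w+\sqrt\sigma Z)$ and $P_\rho f(w)=\mathbb Ef(\rho w+\sqrt{1-\rho^2}Z)$, where $Z\sim\gamma$.
- $\langle U,m\rangle=\operatorname{tr}(U^\top m)$ for matrices, and $L^+$ is the pseudoinverse of $L$.
- A *moment matrix* for a probability vector $p$ has rows $m_i=\mathbb E[V\mathbb 1_{J=i}]$, where $J\sim p$ and $V\sim\gamma_q$ have some joint law. Its columns lie in $\mathbf 1^\perp$.

A *regular score* is a map $a:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ of the form $a(x,z)=a_0(x)+\kappa z$, where $\kappa>0$ and $a_0$ is smooth and bounded together with all its derivatives. For $w=(x,z)$, $v\in\mathbb R^n$ and $\sigma,\tau\ge0$, put

$$\Gamma_a(\sigma,\tau,w,v)=\mathbb E\,M\big(Q_\sigma a(w+\sqrt\tau Z)+v\big).\tag{4}$$

**Lemma 1.** *For a regular score, $\Gamma=\Gamma_a$ is smooth where $\sigma,\tau>0$. At such a point let $p=\nabla_v\Gamma$ and $L=\nabla_v^2\Gamma$. Then $p$ is a probability vector, and there is a number $\Pi\ge0$ such that:*

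*1) $L\mathbf 1=0$, and $L$ is positive definite on $\mathbf 1^\perp$.*

*2) $\partial_\tau\Gamma=\frac12\Delta_w\Gamma=\partial_\sigma\Gamma+\Pi/(2\tau)$.*

*3) $\sqrt\tau\,\nabla_wp$ is a moment matrix for $p$.*

*4) For every moment matrix $m$ for $p$, every matrix $U$ of the same size and every $\lambda\ge0$,*

$$2\lambda\langle U,m\rangle\le\lambda^2\Pi+\langle U,LU\rangle.\tag{5}$$

*Proof.* Split $Z=(Z_1,Z_2)$ in the same way as $w$. Let $g(u)=\mathbb EM(u+\kappa\sqrt\tau Z_2)$. This function is smooth, and its derivatives of positive order are bounded. Since

$$\Gamma=\mathbb E\,g\big(Q_\sigma a_0(x+\sqrt\tau Z_1)+\kappa z+v\big),\tag{6}$$

$\Gamma$ is smooth. The derivative $\partial_ig$ is the probability that coordinate $i$ attains the maximum. Hence $\nabla^2g$ is the Laplacian of a complete graph with weights $h_{ij}=-\partial_i\partial_jg>0$. This gives 1).

Write $\tilde a=Q_\sigma a$. Below, derivatives of $g$ are evaluated at the argument in (6). Derivatives of $\tilde a$ are evaluated at $w+\sqrt\tau Z$ and depend only on $Z_1$. Define

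$$\Pi=\tau\sum_{i<j}\mathbb E\big[h_{ij}\|\nabla\tilde a_i-\nabla\tilde a_j\|^2\big].$$

The chain rule gives

$$\partial_\sigma\Gamma=\tfrac12\mathbb E\langle\nabla g,\Delta\tilde a\rangle,\qquad \Delta_w\Gamma=\mathbb E\langle\nabla g,\Delta\tilde a\rangle+\Pi/\tau.$$

By (4), $\Gamma$ solves the heat equation in $(\tau,w)$. This gives 2).

The index $I=\arg\max_i(\tilde a_i(w+\sqrt\tau Z)+v_i)$ is almost surely unique and has law $p$. Differentiating the Gaussian density gives $\sqrt\tau\,\nabla_wp_i=\mathbb E[Z\mathbb 1_{I=i}]$, which is 3).

For 4), let $(J,V)$ define $m$. Since $I$ and $J$ have the same law, we may realize $(I,Z)$ and $(J,V)$ on one space with $I=J$. Let $u_i$ be the rows of $U$, and put

$$M_\eta(u)=\eta\log\sum_ie^{u_i/\eta},\qquad S_\eta(Z)=U^\top\nabla M_\eta\big(\tilde a(w+\sqrt\tau Z)+v\big).$$

The map $S_\eta$ satisfies the hypotheses of Proposition 1, and $S_\eta(Z)\to u_I$ boundedly and almost surely as $\eta\to0$. The Hessian of $M_\eta$ is a graph Laplacian with weights $h^\eta_{ij}\ge0$, so

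$$\nabla S_\eta=\sqrt\tau\sum_{i<j}h_{ij}^\eta\,(u_i-u_j)(\nabla\tilde a_i-\nabla\tilde a_j)^\top.$$

Because $\|M_\eta-M\|_\infty\le\eta\log n$, the average of $h^\eta_{ij}$ over $Z_2$ converges uniformly to $h_{ij}$. Proposition 1, the triangle inequality and the Cauchy–Schwarz inequality now yield

$$\langle U,m\rangle=\lim_{\eta\to0}\mathbb E\langle V,S_\eta(Z)\rangle\le\sqrt\tau\sum_{i<j}\|u_i-u_j\|\,\mathbb E\big[h_{ij}\|\nabla\tilde a_i-\nabla\tilde a_j\|\big]\le\sqrt{\Pi\,\langle U,LU\rangle}.$$

This implies (5). □

The next lemma is the central step.

**Lemma 2.** *Let $\rho,s>0$ with $\rho^2+s^2=1$, and let $X\sim\gamma_d$ and $W\sim\gamma_e$ be independent. For all $a\in L^2(\gamma_d;\mathbb R^n)$ and $b\in L^2(\gamma_e;\mathbb R^n)$,*

$$\inf_{v\in\mathbb R^n}\Big\{\mathbb EM\big(P_\rho a(X)+v\big)+\mathbb EM\big(P_sb(W)-v\big)\Big\}\le\mathbb EM\big(a(X)+b(W)\big).\tag{7}$$

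*Proof.* Both sides are Lipschitz in $(a,b)$ for the $L^2$ norm, and they do not change when unused Gaussian coordinates are added. We may therefore assume that $a$ and $b$ are regular scores. Let $\hat b(w)=b(w/s)$, which is also regular.

**First, we interpolate between the two sides.** For $0\le t\le s^2$, put

$$\lambda=\frac{s^2-t}{1-t},\qquad\sigma=\rho^2\lambda,\qquad\tau=(1-t)\lambda^2.$$

Direct calculation gives

$$1-\lambda=\frac{\rho^2}{1-t},\qquad\sigma+\tau=s^2-t,\qquad\frac{d\sigma}{dt}=-(1-\lambda)^2.\tag{8}$$

Define

$$G^a(t,v)=\Gamma_a(\lambda,1-\lambda,0,v),\qquad G^b(t,w,v)=\Gamma_{\hat b}(\sigma,\tau,w,v),$$

$$\Psi(t,w)=\min_v\big\{G^a(t,v)+G^b(t,w,-v)\big\}.$$

The expression in braces is invariant under adding multiples of $\mathbf 1$ to $v$. It is at least $\max_iv_i-\min_iv_i$ minus a constant depending on $(t,w)$, so the minimum exists. Since $M$ is 1-Lipschitz for the maximum norm, $\Psi$ is continuous up to $t=s^2$ and Lipschitz in $w$, uniformly in $t$.

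At $t=0$ we have $\lambda=s^2$, $\sigma=\rho^2s^2$ and $\tau=s^4$. Thus $\Psi(0,0)$ is the left side of (7). At $t=s^2$ we have $\lambda=\sigma=\tau=0$, and the choice $v=b(w/s)$ gives

$$\Psi(s^2,w)\le\mathbb EM\big(a(X)+b(w/s)\big).\tag{9}$$

**Next, we show that $(\partial_t+\frac12\Delta_w)\Psi\ge0$ for $t<s^2$.** By Lemma 1 1) and the implicit function theorem, the minimizer in $\mathbf 1^\perp$ is unique and smooth in $(t,w)$. Let $L_a,\Pi_a$ and $L_b,\Pi_b$ be the quantities of Lemma 1 for the two terms at this minimizer. The first-order condition says that the two terms have the same probability vector $p$. Let $m=\sqrt\tau\,\nabla_w\nabla_vG^b$, which is a moment matrix for $p$.

Lemma 1 2) and (8) give

$$\partial_tG^a=\frac{\Pi_a}{2(1-t)}=\frac{\lambda^2\Pi_a}{2\tau},$$

$$\big(\partial_t+\tfrac12\Delta_w\big)G^b=(1-\lambda)^2(\partial_\tau-\partial_\sigma)\Gamma_{\hat b}=\frac{(1-\lambda)^2\Pi_b}{2\tau}.$$

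Put $U=(L_a+L_b)^+m$. Differentiating through the minimum gives $\partial_t\Psi=\partial_tG^a+\partial_tG^b$ and $\Delta_w\Psi=\Delta_wG^b-\langle U,m\rangle/\tau$. Hence

$$2\tau\big(\partial_t+\tfrac12\Delta_w\big)\Psi=\lambda^2\Pi_a+(1-\lambda)^2\Pi_b-\langle U,m\rangle.\tag{10}$$

Since the two terms share $p$, inequality (5) applies to both with the same $m$. We use the parameter $\lambda$ for the first and $1-\lambda$ for the second, and add:

$$2\langle U,m\rangle\le\lambda^2\Pi_a+(1-\lambda)^2\Pi_b+\langle U,(L_a+L_b)U\rangle.$$

The last term equals $\langle U,m\rangle$, so (10) is nonnegative.

**Finally, we integrate.** Let $B$ be a standard Brownian motion. As $\nabla_w\Psi$ is bounded, Itô's formula shows that $\mathbb E\Psi(t,B_t)$ is nondecreasing on $[0,s^2)$. By continuity, $\Psi(0,0)\le\mathbb E\Psi(s^2,B_{s^2})$. Since $B_{s^2}/s$ is standard Gaussian, (9) gives (7). □

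#### A.1.1 Proof of Theorem 1

We first treat two vectors. The side variable $C$ will be needed for Theorem 2.

**Proposition 2.** *Let $\Theta=(C,X,W)$ be a random vector in which $X$ and $W$ are standard Gaussian and each of them is independent of $C$. Let $\rho,s\ge0$ with $\rho^2+s^2=1$. There are a $\rho$-copy $X'$ of $X$ and an $s$-copy $W'$ of $W$, given $\Theta$, such that $C,X',W'$ are mutually independent.*

*Proof.* The case $\rho s=0$ is immediate, so assume $\rho,s>0$. We use a separation argument in the manner of Strassen (1965).

Let $I\in\mathcal I$ have any joint law with standard Gaussian vectors $X$ and $W$. Put $f_i(x)=\mathbb P(I=i\mid X=x)$ and $g_i(w)=\mathbb P(I=i\mid W=w)$. Let $\mathcal K$ be the set of pairs

$$\Big(\int h(\cdot,w)\,d\gamma(w),\ \int h(x,\cdot)\,d\gamma(x)\Big),$$

where $h$ ranges over measurable functions with values in the probability simplex of $\mathbb R^n$. This set is convex and weakly compact in $L^2\times L^2$. Its support function at $(a,b)$ is the right side of (7).

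Since $P_\rho$ and $P_s$ are self-adjoint, for every $v$ we have

$$\langle a,P_\rho f\rangle_{L^2}+\langle b,P_sg\rangle_{L^2}=\mathbb E\big[(P_\rho a)_I(X)+v_I\big]+\mathbb E\big[(P_sb)_I(W)-v_I\big].$$

This quantity is therefore at most the left side of (7). Lemma 2 and the separation theorem give $(P_\rho f,P_sg)\in\mathcal K$.

Take the corresponding $h$. Draw $(X',W')\sim\gamma\otimes\gamma$, and then draw $I'$ with probabilities $h(X',W')$. With $Z$ denoting fresh Gaussian noise,

$$(I',X')\overset{d}{=}(I,\rho X+sZ),\qquad(I',W')\overset{d}{=}(I,sW+\rho Z).\tag{11}$$

Now round each coordinate of $\Theta$ to a finite grid, obtaining $\Theta_N=(C_N,X_N,W_N)\to\Theta$. Given any value of $C_N$, the vectors $X$ and $W$ remain standard Gaussian. Apply (11) under each of these conditional laws with $I=\Theta_N$, and mix the results.

We obtain a law for $(\Theta_N,X',W')$ with the two marginals in (11), under which $C_N,X',W'$ are mutually independent. These laws are tight. In a weak limit point, $C,X',W'$ are mutually independent, $(\Theta,X')$ has the law of $(\Theta,\rho X+sZ)$, and $(\Theta,W')$ has the law of $(\Theta,sW+\rho Z)$. □

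*Proof of Theorem 1.* We prove that 1) implies 2) by induction on $k$. The cases $k=1$ and $\rho_k=1$ are immediate. Otherwise let $r=\sqrt{1-\rho_k^2}$. By induction there are independent $(\rho_j/r)$-copies $X_j''$ of $X_j$ given $\Theta$, for $j<k$. Their concatenation $X''$ is standard Gaussian.

Apply Proposition 2 to $(X'',X_k)$ with constant $C$, drawing the new variables conditionally independently of $\Theta$ given $(X'',X_k)$. We obtain an $r$-copy $(X_1',\dots,X_{k-1}')$ of $X''$ and an independent $\rho_k$-copy $X_k'$ of $X_k$, both given $(\Theta,X'')$. The first vector is standard Gaussian, so all $k$ blocks are independent. An $r$-copy of a $(\rho_j/r)$-copy is a $\rho_j$-copy, which proves 2).

Conversely, let all the $X_j$ have the same first coordinate $\xi$. The first coordinates of the $X_j'$ are orthonormal in $L^2$, and their inner products with $\xi$ are the $\rho_j$. Bessel's inequality gives 1). □

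#### A.1.2 Proof of Theorem 2

*Proof.* Fix $N$ and let $t_j=j/N$. We construct $X^j=B_{1-t_j}$ and $W^j=\tilde B_{t_j}$, starting from $X^0=X$ and $W^0=0$. Let $C^j=(W^0,\dots,W^j)$, and let $\mathcal F_j$ be generated by $W$, $C^j$ and $X^0,\dots,X^j$. We maintain two properties:

i) For $i<j$, given $\mathcal F_i$, the variable $X^{i+1}$ has the Brownian bridge transition law from $X^i$ toward $0$. Likewise, $W^{i+1}$ has the bridge transition law from $W^i$ toward $W$.

ii) $X^j$ is independent of $C^j$.

By i), the vectors $X^j/\sqrt{1-t_j}$ and $(W-W^j)/\sqrt{1-t_j}$ are standard Gaussian, and the second is independent of $C^j$. By ii), so is the first. Apply Proposition 2 to them with $C=C^j$ and $s^2=1/(N-j)$, using fresh randomness, and set

$$X^{j+1}=\sqrt{1-t_{j+1}}\,X',\qquad W^{j+1}=W^j+W'/\sqrt N.$$

Given $\mathcal F_j$, these are Gaussian with means $\rho^2X^j$ and $W^j+s^2(W-W^j)$, and each has covariance $\rho^2/N$ times the identity. These are the bridge transitions, so i) persists. The independence of $C^j,X',W'$ gives ii).

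By i), the conditional law of $(X^i)_{i\ge j}$ given $\mathcal F_j$ depends only on $X^j$. With ii), this whole sequence is independent of $C^j$. Fill in both paths with independent Brownian bridges. Then 1) holds, and 2) holds at every $t_j$.

The laws of $(X,W,B)$ and $(X,W,\tilde B)$ do not depend on $N$, so the joint laws are tight. A weak limit along a subsequence of the powers of 2 satisfies 1), and it satisfies 2) at dyadic times. Continuity of the stopped paths in $t$ gives 2) at all times. □

#### A.1.3 Proof of Theorem 3

*Proof.* Glue $(X,I)$ along $I$ to a coupling $(W,I)$ that is optimal for $c_s$. Theorem 1 gives a $\rho$-copy $X'$ and an independent $s$-copy $W'$, both given $(X,W,I)$. Conditionally on $X'$, the pair $(W',I)$ is a coupling of $\gamma$ and $\nu^{X'}$. Therefore

$$\mathbb E\,\mathrm{OT}_c(\nu^{X'})\le\mathbb E\,c(W',y_I)=\mathbb E\,c_s(W,y_I)=\mathrm{OT}_{c_s}(\nu).$$

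In the quadratic case, write $X=\rho X'+sZ$ with $Z$ independent of $X'$. Given $X'$, the map $z\mapsto T(\rho X'+sz)$ is again a quadratic-cost SDOT map, so it is optimal for $\nu^{X'}$. Since $\mathbb E[Z\mid X]=sX$, both sides of (2) equal $d+\mathbb E\|y_I\|^2-2s\,\mathbb E\langle X,y_I\rangle$. □

#### A.1.4 Proof of Theorem 4

*Proof.* Let $\mu_{ji}$ be $\gamma_{d_j}$ conditioned on $\{T_j=i\}$. The MRE bound gives $(1-\epsilon)\sum_i\nu_i\mu_{ji}\le\gamma_{d_j}$. Write the difference as $\epsilon R_j$, where $R_j$ is a probability measure.

Draw $I\sim\nu$, and then draw each $X_j$ from $(1-\epsilon)\mu_{jI}+\epsilon R_j$. Every $X_j$ is standard Gaussian, so Theorem 1 gives independent copies $X'=(X_1',\dots,X_k')$. The randomized matching $h_i(x)=\mathbb P(I=i\mid X'=x)$ satisfies 1) and 2).

We remove the randomization as in Gutmann et al. (1991). The simplex-valued functions with the same conditional expectations as $h$ given each single block form a weakly compact convex set. Replace $h$ by an extreme point of this set.

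Suppose that $h$ is not almost everywhere a vertex of the simplex. Then two of its coordinates, $h_i$ and $h_{i'}$, exceed some $\delta>0$ on a bounded set $E$ of positive measure. Choose small nonzero vectors $t_1$ and $t_2$ in the first and second blocks. Translation is continuous in $L^1$, so there is a set $E'$ of positive measure whose translates by $0,t_1,t_2,t_1+t_2$ are disjoint and contained in $E$. Put

$$\psi=\big(\mathbb 1_{E'}-\mathbb 1_{E'+t_1}-\mathbb 1_{E'+t_2}+\mathbb 1_{E'+t_1+t_2}\big)/\gamma.$$

This function is bounded, and $\psi\gamma$ integrates to zero over either of the first two blocks. Adding a small multiple of $\pm\psi$ to $h_i$ and subtracting it from $h_{i'}$ preserves all constraints, which contradicts extremality. Thus $h$ defines the required $T$.

For the converse, let $\alpha=\sum_j\rho_j^2>0$, and let $F$ be the maximum of $\mathbb E\langle V,y_I\rangle$ over couplings of $\gamma$ and $\nu$. This maximum is attained by $T_1$, and it is positive because the target is not a single point. The vector $V=\alpha^{-1/2}\sum_j\rho_jX_j'$ is standard Gaussian. By 1) and 2), $\mathbb E\langle V,y_{T(X')}\rangle=\sqrt\alpha\,F$. Hence $\alpha\le1$. □

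#### A.1.5 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* For each $j$, couple $X_j\sim\gamma_d$ and $W_j\sim\gamma_e$ so that $S_j(X_j)=T_j(W_j)$. Theorem 1 gives a $\sqrt r$-copy $X'$ of $X_j$ and an independent $\sqrt{1-r}$-copy $V_j$ of $W_j$. Glue the two systems along a common $X'$, making them conditionally independent given $X'$. Then $(X_1,X_2)$ is $r$-correlated.

The vector $V_2$ is independent of $X'$ and conditionally independent of the first system. It is therefore independent of the whole first system, and the same holds with the indices exchanged. So, given $(V_1,V_2)$, the vector $W_j$ has law $N(\sqrt{1-r}\,V_j,\,rI_e)$. This proves the first claim, and (3) follows by conditioning. □

*Proof of Corollary 1.* Take each $T_j$ to be the identity. Then $S_j(X_j)=\sqrt{1-r}\,V_j+\sqrt r\,Z_j$, where each $Z_j$ is standard Gaussian given $(V_1,V_2)$. The conditional Jensen inequality gives the first bound.

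For the second, put $u=\sqrt{1-r}\,(V_1+V_2)$. By convexity,

$$h\big(u+\sqrt r(Z_1+Z_2)\big)\le\tfrac12h(u+2\sqrt rZ_1)+\tfrac12h(u+2\sqrt rZ_2).$$

Both arguments on the right have law $N(0,(2+2r)I_q)$. For a common linear map, the sum and difference are Gaussian with the stated covariances. □

### A.2 Proof of Proposition 1

The proposition is known, and we claim no novelty for it. The argument below combines a real form of the $L^2$ estimate of Hörmander (1965) with the semigroup method of Bakry & Ledoux (1996). Its middle step is the Gaussian counterpart of the Gram concavity in arXiv:2612.13811.

**First, we prove an $L^2$ estimate.** Here expectations are under $\gamma$, and repeated indices are summed. Let $\delta_j=x_j-\partial_j$, the adjoint of $\partial_j$. For an antisymmetric matrix field $\Omega$, let $(\delta\Omega)_i=\delta_j\Omega_{ij}$.

Let $\varphi$ be smooth, with the eigenvalues of $A=\nabla^2\varphi$ bounded above and below by positive constants. We claim that for every symmetric matrix $R$, and every $\xi=\delta\Omega_0$ with $\Omega_0\in C_c^\infty$ antisymmetric,

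$$2\,\mathbb E\langle ARx,\xi\rangle\le\mathbb E\langle A\xi,\xi\rangle+\mathbb E\operatorname{tr}(AR^2).\tag{12}$$

Let $\Omega\in C_c^\infty$ be antisymmetric. Symmetry of the third derivatives of $\varphi$ gives $\delta_j(A_{ki}\Omega_{ij})=A_{ki}(\delta\Omega)_i$. We also have the commutation formula $\mathbb E[\delta_jf\,\delta_lg]=\mathbb 1_{j=l}\mathbb E[fg]+\mathbb E[\partial_lf\,\partial_jg]$. Using the symmetry once more, we obtain

$$\mathbb E\langle A\delta\Omega,\delta\Omega\rangle=\mathbb E\operatorname{tr}(\Omega^\top A\Omega)+\mathbb E\big[A_{ki}\,\partial_l\Omega_{ij}\,\partial_j\Omega_{kl}\big].$$

Put $D_{jkl}=(A^{-1})_{ji}\partial_i\Omega_{kl}$ and $C_{jkl}=D_{jkl}+D_{klj}+D_{ljk}$, and measure these tensors in the metric $A$. In an $A$-orthonormal frame, the last integrand is $D_{lkj}D_{jkl}=\frac12|D|^2-\frac16|C|^2$. Hence

$$\mathbb E\operatorname{tr}(\Omega^\top A\Omega)\le\mathbb E\langle A\delta\Omega,\delta\Omega\rangle+\tfrac16\mathbb E|C|^2.\tag{13}$$

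Integration by parts, in which the third derivatives again cancel, also gives

$$\mathbb E\langle ARx,\delta\Omega\rangle=\mathbb E\operatorname{tr}(\Omega^\top AR).\tag{14}$$

By cutoff and mollification (Friedrichs' lemma), (13) and (14) hold whenever $\Omega$, $\delta\Omega$ and $C$ lie in $L^2(\gamma)$.

Among antisymmetric $\Omega\in L^2(\gamma)$ with $\delta\Omega=\xi$, choose the one minimizing $\mathbb E\operatorname{tr}(\Omega^\top A\Omega A)$. Let $\beta=A\Omega A$. We may vary $\Omega_{ij}$ by $\delta_k\Xi_{ijk}$ for any totally antisymmetric test tensor $\Xi$. This shows that $\partial_j\beta_{kl}+\partial_k\beta_{lj}+\partial_l\beta_{jk}=0$ in distributions.

In this cyclic sum the third derivatives of $\varphi$ cancel in pairs, and what remains is $C$ with its three indices lowered by $A$. So $C=0$. Now (12) follows from (13), (14) and the inequality $2\operatorname{tr}(\Omega^\top AR)\le\operatorname{tr}(\Omega^\top A\Omega)+\operatorname{tr}(AR^2)$.

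**Next, we prove concavity in the covariance.** For an $n\times n$ matrix $K\succeq0$ and a positive probability vector $p$, let

$$G(v,K)=\mathbb EM(K^{1/2}Z+v),\qquad F(p,K)=\min_v\{G(v,K)-\langle p,v\rangle\}.$$

By (1), $F(p,UU^\top)$ is the maximum of $\langle U,m\rangle$ over moment matrices $m$ for $p$. The function $F$ is continuous in $K$, uniformly in $p$, and it is smooth for $K\succ0$. With $L=\nabla_v^2G$ at the minimizer,

$$\nabla_KF=\tfrac12L,\qquad\operatorname{tr}(LK)=F,\qquad\nabla_p^2F=-L^+\ \text{ on }\mathbf 1^\perp.\tag{15}$$

These follow from the heat equation, from homogeneity of degree $1/2$ in $K$, and from Legendre duality, respectively.

Write $K=YY^\top\succ0$, where $Y$ is square with rows $y_i$, and consider the line $K_\eta=Y(I_n+\eta R)Y^\top$. At the minimizing $v$, let $\varphi(x)=M(Yx+v)$. Let $\Sigma_{ij}$ be the facet between cells $i$ and $j$, and put $\sigma_{ij}=\|y_i-y_j\|$ and $e_{ij}=(y_i-y_j)/\sigma_{ij}$. The distribution $\nabla^2\varphi$ is carried by the facets, with surface density $\sigma_{ij}e_{ij}e_{ij}^\top$ on $\Sigma_{ij}$.

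Let $\mathcal H$ be the Hilbert space with norm $\|h\|^2=\sum_{i<j}\sigma_{ij}\int_{\Sigma_{ij}}h^2\gamma$. On $\Sigma_{ij}$, define

$$h=\langle Rx,e_{ij}\rangle,\qquad\bar\xi=\langle\xi,e_{ij}\rangle,\qquad\bar u=(u_i-u_j)/\sigma_{ij}\quad(u\in\mathbb R^n).$$

Let $\theta=\sum_{i<j}\sigma_{ij}\|Re_{ij}\|^2\int_{\Sigma_{ij}}\gamma$. Differentiate the density of $N(0,I_n+\eta R)$ at $\eta=0$ and integrate by parts. This gives

$$4\,\partial_\eta^2G=\|h\|^2-\theta,\qquad2\langle u,\partial_\eta\nabla_vG\rangle=\langle\bar u,h\rangle_{\mathcal H},\qquad u^\top Lu=\|\bar u\|^2.$$

Differentiating through the minimum in $v$, we get

$$4\,\partial_\eta^2F=\min_u\|h+2\bar u\|^2-\theta.\tag{16}$$

Apply (12) to a mollification of $\varphi$ plus a small multiple of $\|x\|^2$, and pass to the limit. We obtain $2\langle h,\bar\xi\rangle_{\mathcal H}-\|\bar\xi\|^2\le\theta$ for all $\xi=\delta\Omega_0$. So the projection of $h$ onto the closed span of the $\bar\xi$ has squared norm at most $\theta$.

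Suppose that $g\in\mathcal H$ is orthogonal to every $\bar\xi$. Since $\gamma\,\delta\Omega_0=-\operatorname{div}(\gamma\Omega_0)$, the vector measure with surface density $\sigma_{ij}\,g\,e_{ij}$ on $\Sigma_{ij}$ has zero curl. It is therefore the gradient of a locally integrable function, which equals a constant $u_i$ on each open cell. Comparing jumps gives $g=\bar u$.

It follows that (16) is at most 0, so $F(p,\cdot)$ is concave. For a moment matrix $m$ for $p$, the tangent inequality and (15) give

$$\langle U,m\rangle\le F(p,UU^\top)\le\tfrac12F(p,K)+\tfrac12\langle U,LU\rangle.$$

Taking $U=L^+m$ yields

$$\langle m,L^+m\rangle\le F(p,K).\tag{17}$$

**Finally, we run the heat flow.** Partition $\mathbb R^d$ into $n$ sets of positive measure. Let $p_t$ be the conditional law, given $B_t$, of the index of the set containing $B_1$. For $t<1$ we have $dp_t=m_t\,dB_t/\sqrt{1-t}$, where $m_t$ is a moment matrix for $p_t$. By Itô's formula, (15) and (17), the process $F(p_t,K)/\sqrt{1-t}$ is a local submartingale. It is bounded on compact subintervals of $[0,1)$, so

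$$\mathbb EF(p_t,K)\ge\sqrt{1-t}\,F(p_0,K).$$

This extends to $K\succeq0$ by continuity.

For a random vector $Y$ in $\mathbb R^q$, let $\mathcal C(Y)$ be the maximum of $\mathbb E\langle V,Y\rangle$ over couplings with $V\sim\gamma_q$. Write $\mathcal C(Y\mid B_t)$ for the same functional of the conditional law. For finite-valued $S$, we have proved

$$\mathbb E\,\mathcal C\big(S(B_1)\mid B_t\big)\ge\sqrt{1-t}\;\mathcal C\big(S(B_1)\big),\tag{18}$$

which is also the quadratic case of (2). Since $|\mathcal C(Y)-\mathcal C(Y')|\le\sqrt q\,\|Y-Y'\|_{L^2}$, inequality (18) holds for all bounded measurable $S$.

For $S$ as in the proposition, Taylor's formula gives, in $L^2$,

$$S(B_1)=S(B_t)+\sqrt{1-t}\,\nabla S(B_t)Z+O(1-t),$$

with $Z\sim\gamma_d$ independent of $B_t$. The functional $\mathcal C$ is invariant under translations. Also $\mathcal C(HZ)\le\|H\|_*$ for every matrix $H$, because the cross-covariance of two standard Gaussian vectors has operator norm at most 1. Divide (18) by $\sqrt{1-t}$ and let $t\to1$. We obtain $\mathcal C(S(B_1))\le\mathbb E\|\nabla S(B_1)\|_*$. □

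### A.3 Discussion

Our results establish existence. We give no running-time bound for computing the superposed matching, and we have not tested its effect on GAN training. Inequality (3) is in general not tight for three or more cells, and it does not settle the equal-mass Standard Simplex Conjecture of Isaksson & Mossel (2012).
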